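# A Short Proof for Guidance Schedules in Masked Diffusion: One Rescaling for Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance is often applied with a strength that varies during sampling. For masked diffusion on two tokens, Rojas et al. (2025) determined the resulting distribution exactly. Their proof reduces a block rate matrix to a small one, diagonalizes it, and propagates the answer through each interval of the schedule. We replace these steps by one substitution: divide the probability of each state by the masking probability, once for every mask the state contains. This cancels the diagonal of the rate matrix and leaves a nilpotent matrix. The two-token theorem becomes a three-term exponential series, and the schedule formula becomes the quadratic part of a product of three such series. The proof uses only the product rule and matrix multiplication. The same substitution handles any number of tokens, any schedule, and any normalized guidance rule.

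## 1 Introduction

Discrete diffusion models generate sequences by reversing a corruption process (Campbell et al., 2022). In the masked variant, sampling starts from a sequence of masks and gradually fills them in (Ou et al., 2024; Shi et al., 2024). Classifier-free guidance (Ho & Salimans, 2021) steers diffusion samplers toward a condition, and Nisonoff et al. (2024) and Schiff et al. (2024) gave discrete versions of it.

The timing of guidance matters in practice (Kynkäänniemi et al., 2024), which motivates exact formulas for the guided distribution. He et al. (2025) found such formulas for constant, unnormalized guidance on one and two tokens. Rojas et al. (2025) then introduced normalized guidance and studied schedules. Their main theorem has two forms: a general two-token transition formula (their Appendix C), and a six-term formula for schedules with three intervals (their Section 3.4).

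These formulas are much simpler than their derivation, which suggests two questions:

- Can they be obtained without diagonalizing a matrix or tracking intermediate distributions?
- Which parts of the argument need the restriction to two tokens?

We answer both with the change of variables below. Here $n(x)$ counts the masks in $x$, $N$ is the diagonal matrix of these counts, $A$ fills in one mask, and $r_s$ is the masking probability relative to the starting time.

| Original unknown $p_s(x)$ | Rescaled unknown $u_s(x)=p_s(x)/r_s^{n(x)}$ |
|:---:|:---:|
| $\dot p_s=-\dfrac{\dot r_s}{r_s}\,(A-N)\,p_s$ | $\dot u_s=-\dot r_s\,A\,u_s$ |

Our contributions are the following:

- We give a short, self-contained proof of both forms of the theorem, with no added hypotheses. Appendices A and B contain the whole proof.
- We show that the key step does not depend on the dimension, the schedule, or the token predictions.
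- We point out that the rate matrix in the theorem differs from the per-token softmax rule used in practice, and we obtain the formula for that rule as well.

## 2 Preliminaries

We follow the notation of Rojas et al. (2025). States are sequences $x\in\{1,\dots,M\}^d$, and the symbol $M$ is the mask. We write $n(x)$ for the number of masks in $x$, $x^{\mathrm{UM}}$ for its unmasked entries, and $x^{\ell\to a}$ for the result of replacing a mask at position $\ell$ by $a\ne M$. Distributions are column vectors, so the $(y,x)$ entry of a rate matrix is the rate from $x$ to $y$.

### 2.1 Masked Diffusion

The forward process has masked a given token by time $t\in[0,T]$ with probability

$$
m_t=1-e^{-\bar\sigma_t},\qquad \bar\sigma_t=\int_0^t\sigma_\tau\,d\tau .
$$

We use only that $m$ is nondecreasing and absolutely continuous, with $m_0=0$ and $m_t>0$ for $t>0$. Sampling runs from time $T$ down to time $0$, and each remaining mask is filled at rate

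$$
\frac{\sigma_te^{-\bar\sigma_t}}{1-e^{-\bar\sigma_t}}=\frac{\dot m_t}{m_t}.
$$

### 2.2 Normalized Guidance

Let $p$ be the target distribution and $q$ the guiding distribution, both on mask-free sequences. For a strength $w$, the **tilted distribution** is $p^{(w)}\propto p^wq^{1-w}$. Normalized guidance changes the destination of a jump and preserves the total jump rate. Its rate matrix therefore has the form

$$
\bar R^{(w)}_t=\frac{\dot m_t}{m_t}\,(A_w-N),\qquad N=\operatorname{diag}\big(n(x)\big). \tag{1}
$$

Here $A_w$ is nonnegative, its column $x$ sums to $n(x)$, and its only nonzero entries are of the form $A_w(x^{\ell\to a},x)$. In particular,

$$
A_w(y,x)\neq0\quad\Longrightarrow\quad n(x)=n(y)+1. \tag{2}
$$

We call any such family $A_w$ a *normalized rule*. We consider two examples.

**Tilted rule.** The theorem of Rojas et al. concerns

$$
A_w(x^{\ell\to a},x)=p^{(w)}(X_\ell=a\mid x^{\mathrm{UM}}). \tag{3}
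$$

For $d=2$, equations (1) and (3) reproduce the block matrix in their Appendix C entry by entry. A conditional given an event of probability zero may be any distribution on the non-mask symbols.

**Softmax rule.** Their sampling algorithm tilts each prediction separately:

$$
A_w(x^{\ell\to a},x)=\frac{p(X_\ell=a\mid x^{\mathrm{UM}})^w\,q(X_\ell=a\mid x^{\mathrm{UM}})^{1-w}}{\sum_{b\ne M}p(X_\ell=b\mid x^{\mathrm{UM}})^w\,q(X_\ell=b\mid x^{\mathrm{UM}})^{1-w}}. \tag{4}
$$

Section 4 compares the two rules.

### 2.3 Guidance Schedules

A schedule is a function $w(s)$ of time. We write $p_s$ for the law of the guided sampler at time $s$. Since time decreases during sampling, this law satisfies

$$
\dot p_s=-\bar R_s^{(w(s))}\,p_s . \tag{5}
$$

Solutions are locally absolutely continuous for $s>0$, and differential equations hold almost everywhere. The rates are singular at $s=0$, so $p_0$ means $\lim_{s\downarrow0}p_s$. We set $0^0=1$.

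## 3 Methodology

Section 3.1 finds the substitution by looking at one token, and Section 3.2 states it in general. Section 3.3 relates it to earlier arguments. Section 3.4 applies it to schedules on two tokens.

### 3.1 Finding the Substitution in 1D

For $d=1$ and constant guidance, (5) reads

$$
\dot p_s(M)=\dot m_s\,\frac{p_s(M)}{m_s},\qquad \dot p_s(i)=-\dot m_s\,\frac{p_s(M)}{m_s}\,A_w(i,M)\quad(i\ne M).
$$

The first equation says that $p_s(M)/m_s$ is constant. The second then says that $p_s(i)$ is an affine function of $m_s$. A state with $n$ masks is left $n$ times as fast, so we should divide its probability by $m_s^n$.

### 3.2 Removing the Diagonal via Rescaling

**Lemma 1.** *Take any dimension and any normalized rule. Fix a starting time $t\in(0,T]$ and put $r_s=m_s/m_t$. For $0<s\le t$, let $u_s(x)=p_s(x)/r_s^{n(x)}$. Then (5) is equivalent to*

$$
\dot u_s=-\dot r_s\,A_{w(s)}\,u_s. \tag{6}
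$$

*In particular, suppose $0\le s=t_0<\dots<t_K=t$ and the guidance equals $w_k$ on $(t_k,t_{k+1})$. With $\lambda_k=r_{t_{k+1}}-r_{t_k}$,*

$$
p_s(x)=r_s^{n(x)}\,\Big(e^{\lambda_0A_{w_0}}\cdots e^{\lambda_{K-1}A_{w_{K-1}}}\,p_t\Big)(x). \tag{7}
$$

The proof is in Appendix A. By (2), each factor $A_w$ removes one mask, so any product of $d+1$ such factors is zero. Every exponential in (7) is therefore a polynomial of degree at most $d$.

### 3.3 Comparison of Proof Strategies

**Direct exponentiation.** The only earlier proof of the theorem that we know is that of Rojas et al. (2025). They reduce the $M^2\times M^2$ matrix $A_w-N$ to blocks of size $2M$, and these to blocks of size $4$. They diagonalize the small blocks and reassemble the exponential. For the schedule formula, they then carry four families of probabilities through three intervals. Lemma 1 makes all of these steps unnecessary.

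Known results suggest two other routes.

**Time reversal.** For constant $w$, the tilted rule is the time reversal of masking applied to $p^{(w)}$. The transition formula can therefore be deduced from the exact reverse kernel of Ou et al. (2024, Appendix D.1). This route relies on the time-reversal theorem and on formulas for the forward marginals and scores, and the three kernels must still be composed. It also needs the predictions to be conditionals of a single joint distribution. Our factor $m_s^{n(x)}$ is the one that appears in those forward marginals (see also He et al., 2025). Lemma 1 shows that it can be divided out even when there is no underlying forward process.

**Unmasking times.** Zheng et al. (2024, Proposition 4.1) observed that unmasking times can be sampled independently of the token predictions; see also Garg et al. (2025). This gives the coefficients below a natural meaning, as the probabilities that two independent times fall in given intervals. A self-contained proof along these lines must construct the jump process and verify that its law solves (5). Lemma 1 solves (5) directly.

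**Origin of the method.** The substitution is a classical integrating factor. In algebraic terms, (2) says $NA_w-A_wN=-A_w$. For one interval, (7) amounts to

$$
e^{\alpha(A_w-N)}=e^{-\alpha N}e^{(1-e^{-\alpha})A_w},
$$

which is an instance of known closed forms of the Baker–Campbell–Hausdorff and Zassenhaus formulas (Van-Brunt & Visser, 2015; Dupays & Pain, 2021). Our contribution is the application to guided sampling. None of the results in this subsection is used in our proofs.

### 3.4 Guidance Schedules in 2D

We first state the three-interval form of the main theorem. The general transition formula is Theorem 3 in Appendix B. For $i,j\ne M$, define

$$
p^{(w,\gamma)}(i,j)=p^{(w)}(X_2=j\mid X_1=i)\,p^{(\gamma)}(X_1=i)+p^{(w)}(X_1=i\mid X_2=j)\,p^{(\gamma)}(X_2=j).
$$

**Corollary 2** (Rojas et al., 2025, Section 3.4). *Take $d=2$, the tilted rule, $\bar\sigma_t=-\log(1-\delta t)$, and $p_T(M,M)=1$. Let $0=t_0<t_1<t_2<t_3=T$, and use guidance $w_k$ on $[t_k,t_{k+1})$. With $\lambda_k=(t_{k+1}-t_k)/T$, the output distribution is*

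$$
\begin{aligned}
p_0={}&\lambda_0^2\,p^{(w_0)}+\lambda_1^2\,p^{(w_1)}+\lambda_2^2\,p^{(w_2)}\\
&+\lambda_0\lambda_1\,p^{(w_0,w_1)}+\lambda_0\lambda_2\,p^{(w_0,w_2)}+\lambda_1\lambda_2\,p^{(w_1,w_2)}.
\end{aligned} \tag{8}
$$

**Where the coefficients come from.** Two masks must be removed, so only the quadratic terms of (7) contribute. A squared coefficient arises when one exponential supplies both factors. A mixed coefficient arises when two exponentials supply one factor each.

**Where the distributions come from.** There are two paths from $(M,M)$ to $(i,j)$, one for each order of unmasking. They give the two summands of $p^{(w,\gamma)}$.

**What needs two tokens?** The dimension determines only where the exponential series ends and which paths must be listed. Appendix C records the formula for any dimension and any schedule.

## 4 An Exact Numerical Example

The proof of Corollary 2 uses the tilted rule only to evaluate the entry

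$$
B_{w,\gamma}(i,j)=(A_wA_\gamma)\big((i,j),(M,M)\big).
$$

Hence (8) holds for every normalized rule once $p^{(w,\gamma)}$ is replaced by $B_{w,\gamma}$ and $p^{(w)}$ by $\tfrac12B_{w,w}$.

The softmax rule needs this replacement, because tilting and taking marginals do not commute. Let $q$ be uniform on $\{1,2\}^2$. Let $p(1,1)=\tfrac12$, and give each other pair probability $\tfrac16$. Use constant guidance $w=2$, so that the output is $\tfrac12B_{2,2}$.

Under both rules, the second token revealed has law $(\tfrac9{10},\tfrac1{10})$ if the first was $1$, and law $(\tfrac12,\tfrac12)$ otherwise. The first token revealed has law $(\tfrac56,\tfrac16)$ under (3), but law $(\tfrac45,\tfrac15)$ under (4). Averaging over the two orders gives:

| Rule | $p_0(1,1)$ | $p_0(1,2)$ | $p_0(2,1)$ | $p_0(2,2)$ |
|---|:---:|:---:|:---:|:---:|
| Tilted | $3/4$ | $1/12$ | $1/12$ | $1/12$ |
| Softmax | $18/25$ | $9/100$ | $9/100$ | $1/10$ |

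The theorem of Rojas et al. should thus be read as a statement about the matrix written in their Appendix C. The version with $B_{w,\gamma}$ describes the softmax sampler.

## 5 Conclusions

Under normalized guidance, the exit rate of a state is proportional to its number of masks, and each jump removes exactly one mask. These two facts allow one rescaling to cancel the diagonal of the rate matrix. Both forms of the two-token theorem then follow by expanding a quadratic polynomial.

**Limitations and Future work.** The formulas describe continuous-time sampling and do not include discretization error. In high dimension they are compact to write, but they still sum over unmasking orders. For unnormalized guidance on several tokens, exit rates can depend on the revealed values, and our rescaling no longer cancels the diagonal. Finally, we prove nothing about which schedule gives the best samples. Optimizing the exact formulas against a chosen measure of quality is a natural next problem.

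## A Proof of the Rescaling Lemma

*Proof of Lemma 1.* Since $\dot m_s/m_s=\dot r_s/r_s$, coordinate $y$ of (5) is

$$
\dot p_s(y)-n(y)\,\frac{\dot r_s}{r_s}\,p_s(y)=-\frac{\dot r_s}{r_s}\sum_xA_{w(s)}(y,x)\,p_s(x).
$$

Divide by $r_s^{n(y)}$. The left side becomes $\dot u_s(y)$ by the product rule. On the right, every nonzero term has $n(x)=n(y)+1$ by (2), so that side becomes $-\dot r_s\,(A_{w(s)}u_s)(y)$. This proves (6).

Now let $s>0$. By (6), the vector $e^{r_\tau A_{w_k}}u_\tau$ has zero derivative for $\tau\in(t_k,t_{k+1})$. Hence $u_{t_k}=e^{\lambda_kA_{w_k}}u_{t_{k+1}}$, and (7) follows from $u_t=p_t$. The right side of (7) is continuous in $r_s$, so letting $s\downarrow0$ covers $s=0$. ∎

## B Proofs in 2D

Take $d=2$ and the tilted rule, and let $i,j\ne M$. By (2), a product of three matrices $A$ vanishes, and a product of two can only lead from $(M,M)$ to a mask-free state. Summing over the intermediate states $(i,M)$ and $(M,j)$ gives

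$$
(A_wA_\gamma)\big((i,j),(M,M)\big)=p^{(w,\gamma)}(i,j),\qquad\text{and}\qquad p^{(w,w)}=2p^{(w)}. \tag{9}
$$

The second identity holds because both summands of $p^{(w,w)}(i,j)$ equal $p^{(w)}(i,j)$.

**Theorem 3** (Rojas et al., 2025, Appendix C). *Let $0\le s<t\le T$, let the guidance equal $w$ on $(s,t)$, and let $p_t$ be any distribution. Put $r=\dfrac{1-e^{-\bar\sigma_s}}{1-e^{-\bar\sigma_t}}$. Then*

$$
\begin{aligned}
p_s(i,j)&=p_t(i,j)+(1-r)^2\,p^{(w)}(i,j)\,p_t(M,M)\\
&\quad+(1-r)\Big[p^{(w)}(X_2=j\mid X_1=i)\,p_t(i,M)+p^{(w)}(X_1=i\mid X_2=j)\,p_t(M,j)\Big],\\
p_s(i,M)&=r\,p_t(i,M)+r(1-r)\,p^{(w)}(X_1=i)\,p_t(M,M),\\
p_s(M,j)&=r\,p_t(M,j)+r(1-r)\,p^{(w)}(X_2=j)\,p_t(M,M),\\
p_s(M,M)&=r^2\,p_t(M,M).
\end{aligned}
$$

The original statement writes $r(1-r)$ as $r^2(r^{-1}-1)$.

*Proof.* Since $A_w^3=0$, equation (7) with one interval reads

$$
p_s(x)=r^{n(x)}\Big(p_t+(1-r)A_wp_t+\tfrac12(1-r)^2A_w^2p_t\Big)(x).
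$$

The entries of $A_w$ are given by (3) and those of $A_w^2$ by (9). Taking $x=(i,j)$, $(i,M)$, $(M,j)$ and $(M,M)$ gives the four formulas. ∎

*Proof of Corollary 2.* Apply (7) with $t=T$ and $s=0$. Here $m_\tau=\delta\tau$, so $r_\tau=\tau/T$ and the $\lambda_k$ are as stated. Since $r_0=0$, states containing a mask have probability zero. The probability $p_0(i,j)$ is the $\big((i,j),(M,M)\big)$ entry of $e^{\lambda_0A_{w_0}}e^{\lambda_1A_{w_1}}e^{\lambda_2A_{w_2}}$. By (2), only the quadratic part

$$
\sum_k\tfrac12\lambda_k^2\,A_{w_k}^2+\sum_{k<l}\lambda_k\lambda_l\,A_{w_k}A_{w_l}
$$

contributes to this entry. Substituting (9) gives (8). ∎

## C Further Consequences

This appendix is not needed for the main theorem.

**Proposition 4.** *Take any dimension $d$ and any normalized rule, and suppose that $\tau\mapsto A_{w(\tau)}$ is measurable. Start at time $T$ from $\mathbf M=(M,\dots,M)$, and put $r_\tau=m_\tau/m_T$. Then for every mask-free $x$,*

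$$
p_0(x)=\int_{0<\tau_1<\dots<\tau_d<T}\big(A_{w(\tau_1)}\cdots A_{w(\tau_d)}\big)(x,\mathbf M)\;\prod_{k=1}^d\dot r_{\tau_k}\,d\tau_k .
$$

*Proof.* Integrating (6) gives $u_s=p_T+\int_s^T\dot r_\tau A_{w(\tau)}u_\tau\,d\tau$ for $s>0$. Substitute this identity into itself $d$ times. The remainder contains $d+1$ factors $A$, so it vanishes. By (2), only the term with exactly $d$ factors leads from $\mathbf M$ to $x$. Since $u_s(x)=p_s(x)$, letting $s\downarrow0$ gives the claim by monotone convergence. ∎

For the rules (3) and (4), this is the output law of the first-hitting sampler of Zheng et al. (2024), obtained here directly from the differential equation.

**Unnormalized guidance on one token.** Lemma 1 also gives the one-token theorem in Section 3.1 of Rojas et al. There the guidance is constant and the rate matrix is $Z_w$ times (1), where $Z_w=\sum_{i\ne M}p(i)^wq(i)^{1-w}$. The factor $Z_w\dot m_s/m_s$ is the logarithmic derivative of $m_s^{Z_w}$. Starting from the mask at time $T$ and applying (7) with $m^{Z_w}$ in place of $m$ yields

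$$
p_s(M)=\Big(\frac{m_s}{m_T}\Big)^{Z_w},\qquad p_s(i)=\Big(1-\Big(\frac{m_s}{m_T}\Big)^{Z_w}\Big)\,p^{(w)}(i)\quad(i\ne M).
$$
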